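# The price of certifying SwiGLU: Sharp exponents for quadratic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Lipschitz certificate for SwiGLU motivates constraining weights jointly in row norm and spectral norm. We determine how much this certificate loses under the most favorable choice of weights. For quadratic maps on $\mathbb R^d$, the worst-case ratio between the best certificate and the true Lipschitz constant is $\Theta(d)$. This holds at every depth, with unrestricted width, for networks assembled from SwiGLU blocks and affine maps, including Halpern recurrences. For a single block, a purely spectral constraint loses $\Theta(d^{3/2})$. Every single-block constraint that treats the output matrix separately, and ignores the order of its columns, loses $\Omega(\sqrt d)$. A convex constraint that can be checked by semidefinite programming attains this limit.

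## 1 Introduction

Recurrent-depth models (Geiping et al., 2025) apply one block many times, so their stability depends on its Lipschitz constant. Pethick (2026) bounds this constant for SwiGLU (Shazeer, 2020) by products of row norms and spectral norms, and derives from the bound a weight constraint and an optimizer, Sparrow. On a Gaussian teacher, the joint constraint gives larger certified radii than spectral, entrywise and Frobenius constraints.

An upper bound alone does not tell us how good a constraint is. Neither does an example of weights on which the bound is loose, since other weights, more hidden units or more iterations might compute the same function with a smaller certificate. We therefore ask:

> *How large must the certificate be when the network is chosen to make it small?*
> *Could a different weight constraint do better?*

We answer both questions for quadratic targets. These are the natural test for SwiGLU, because the even part of every block is quadratic on spheres, and every quadratic map is computed exactly on the unit ball by some block.

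First, the joint certificate controls more than intended. It bounds the *Frobenius* norm of a block's Jacobian. As a result, a certified network stays close to an affine map however deep it is.

Second, part of the loss can be removed and the rest cannot. The joint constraint improves on the spectral one by a factor $\sqrt d$. One more factor $\sqrt d$ is available, and no per-matrix constraint that respects the symmetry of the hidden units gains more.

**Contributions.**

(i) *A lower bound at every depth.* Consider networks built from SwiGLU blocks and affine maps by sums and compositions, and certified by the sum and product rules. Some $O(1)$-Lipschitz quadratic map needs certificate $\Omega(d)$, even for constant relative error (Theorem 4.4). One block matches this order. Uniformly approximating the scalar gate $(t,x)\mapsto tx$ already needs $\Omega(\sqrt d)$ (Corollary 4.3).

(ii) *A barrier for per-matrix constraints.* For one block, every valid certificate that is invariant under permuting the columns of the output matrix loses $\Omega(\sqrt d)$. So does every certificate invariant under changing their signs (Theorem 5.1).

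(iii) *A constraint that meets the barrier.* A sum-of-squares relaxation of the $2\to4$ norm enlarges Sparrow's constraint set without increasing its Lipschitz bound. It loses only $O(\sqrt d)$ on every quadratic map, using width $O(d^2)$ (Proposition 5.2 and Theorem 5.3).

(iv) *Sharp exponents.* For one block, the Frobenius, entrywise, spectral and joint constraints lose exactly the orders $d^3$, $d^2$, $d^{3/2}$ and $d$ on quadratic maps (Table 1).

These results concern certified Lipschitz constants. They do not conflict with the training speedups reported for Sparrow, which use its update direction without projection.

## 2 Related work

**Certificates for gated layers.** Zhu et al. (2022) bound the Lipschitz constant of networks with elementwise products by products of operator norms. Pethick (2026) obtains the row and spectral bounds studied here. That work follows the approach of assigning a norm to each weight matrix (Large et al., 2024). Lau and Su (2026) use the permutation symmetry of SwiGLU's hidden units to design optimizers. We use the same symmetry to prove a lower bound.

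**Limits of norm-constrained networks.** Huster et al. (2018), Anil et al. (2019) and Neumayer et al. (2022) exhibit Lipschitz functions that norm-constrained ReLU networks cannot represent. Kuang et al. (2026) study how reparameterization changes the product bound. These works treat Lipschitz activations and do not give the dimension dependence for gated blocks. The use of Frobenius bounds to remove a dependence on depth goes back at least to Golowich et al. (2018), who studied sample complexity.

**Tensor norms.** The closest mathematical precedent is Paulsen (1992). He showed that the identity from the minimal to the maximal operator space structure on $\ell_2^d$ has completely bounded norm of order $d$. For exact representation by one bilinear layer, this is essentially the "one-sided" row of Table 1, and we do not claim that row as new. It does not address compositions or other constraints.

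Our barrier adapts the averaging arguments for unconditional structure in tensor products (Gordon and Lewis, 1974), and extends them from signs to permutations. Our spectral lower bound uses a multiscale form of Maurey's sampling argument (Pisier, 1981). The sum-of-squares relaxation of the $2\to4$ norm, and its comparison with the product of row and spectral norms, are from Barak et al. (2012).

## 3 Problem and certificates

**Blocks.** A *block* of width $m$ is a map
$$
\mathbb M(x)=W_o\big[\operatorname{SiLU}(W_g\mathbb N(x))\odot W_v\mathbb N(x)\big],
\qquad \mathbb N(x)=\varphi(\|x\|)\frac{x}{\|x\|},
$$
where $\operatorname{SiLU}(t)=t/(1+e^{-t})$. The profile $\varphi:[0,\infty)\to[0,\infty)$ is bounded, concave and continuously differentiable, with $\varphi(0)=0$ and $\varphi'(0)\le1$. These are the normalization layers of Pethick (2026, Definition B.1). We set $\varpi:=\sup_{t>0}\varphi(t)^2/t$, which is $\sqrt d\,\omega$ in that paper.

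Write $g_i,v_i$ for the rows of $W_g,W_v$ and $o_i$ for the columns of $W_o$. Let $s_\bullet$ be the spectral norm of $W_\bullet$, let $r_\bullet$ be its largest row norm, and let $\ell:=\sup|\operatorname{SiLU}'|\in(1,1.1)$. The *joint certificate* (Pethick, 2026, Theorem 5.3) is
$$
\operatorname{Lip}(\mathbb M)\le L(\mathbb M):=\varpi\,s_o\,(\ell\,r_vs_g+r_gs_v). \tag{1}
$$
Table 1 lists six certificates of the form $(1+\ell)\varpi\,p(W)$ for blocks on $\mathbb R^d$. Their validity is checked in Appendix A.

**Targets.** Let $d\ge2$. A *quadratic map* $Q:\mathbb R^d\to\mathbb R^d$ satisfies $\langle y,Q(x)\rangle=x^\top S_yx$, with $S_y$ symmetric and linear in $y$. Put
$$
\|Q\|:=\max_{\|x\|=1}\|Q(x)\|=\max_{\|y\|=1}\|S_y\|_{\rm op}.
$$
The Lipschitz constant of $Q$ on the unit ball is $2\|Q\|$. We call $Q$ *harmonic* if every $S_y$ has trace zero. Expectations over $x$ are uniform on the unit sphere.

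**Definition 3.1 (Fit and price).** A map $f$ *fits* $Q$ if $\mathbb E\|f(x)-Q(x)\|^2\le\frac14\mathbb E\|Q(x)\|^2$. The *price* of a certificate is
$$
\sup_{Q\ne0}\ \inf_{\mathbb M\text{ fits }Q}\ \frac{\text{certificate of }\mathbb M}{\|Q\|},
$$
where the infimum ranges over all widths, weights and profiles.

All our upper bounds represent $Q$ exactly on the unit ball, so the choice of $\frac14$ does not help them. The blocks we construct have true Lipschitz constant at most $4\|Q\|$. The price is therefore due to the certificate and not to the architecture.

One family of teachers gives all the lower bounds on the price.

**Lemma 3.2 (Random teachers).** *Let $\mathcal E$ be a set of $n\ge1$ pairs $j<k$ from $\{1,\dots,d\}$. Draw $\xi_{jk}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and set*
$$
Q_{\mathcal E}(x):=\sum_{(j,k)\in\mathcal E}\xi_{jk}\,x_jx_k .
$$
*Then $Q_{\mathcal E}$ is harmonic and $\mathbb E\|Q_{\mathcal E}(x)\|^2=n/(d(d+2))$. With probability at least $1-2e^{-2d}$, we have $\|Q_{\mathcal E}\|\le10$.*

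| Constraint | $p(W)$ | Price | Order needed to fit $Q_{\mathcal E}$ |
|---|---|---|---|
| Frobenius | $\Vert W_o\Vert_F\Vert W_g\Vert_F\Vert W_v\Vert_F$ | $\Theta(d^3)$ | $n^{3/2}$ |
| Entrywise | $md^{3/2}\Vert W_o\Vert_{\max}\Vert W_g\Vert_{\max}\Vert W_v\Vert_{\max}$ | $\Theta(d^2)$ | $n$ |
| Spectral | $s_os_gs_v$ | $\Theta(d^{3/2})$ | $(n/d)^{3/2}$ |
| Joint (Sparrow) | $s_o(\ell r_vs_g+r_gs_v)/(1+\ell)$ | $\Theta(d)$ | $n/d$ |
| One-sided | $s_or_gs_v$ | $\Theta(d)$ | $n/d$ |
| Quartic (Section 5.2) | $s_o\,\nu(W_g)\,\nu(W_v)$ | $\Theta(d^{1/2})$ | $n/d^{3/2}$ |

*Table 1: Prices for one block. The last column gives lower bounds. The joint row also holds at every depth.*

## 4 The joint certificate at any depth

We first formalize what can be built from certified blocks. Proofs for this section are in Appendix B.

**Definition 4.1 (Certified networks).** *Certified networks* are the pairs $(f,L)$ generated by finitely many uses of three rules.

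1. An affine map $x\mapsto Ax+b$ has $L=\|A\|_{\rm op}$.
2. A block $\mathbb M$ has $L=L(\mathbb M)$.
3. From $(f_1,L_1)$ and $(f_2,L_2)$ we may form $(f_1+f_2,\,L_1+L_2)$ and $(f_1\circ f_2,\,L_1L_2)$.

Intermediate dimensions and widths are arbitrary. Each block has its own profile, and weights may be tied.

This covers residual connections, convex combinations, biases between blocks, and affine encoders and decoders. It also covers Halpern iteration,
$$
z^{k+1}=\beta_ku+(1-\beta_k)\mathbb T(z^k),\qquad z^0=u,\quad\beta_k\in[0,1].
$$
If $\mathbb T$ has certificate at most $1$, then so does $u\mapsto z^K$, for every schedule and every $K$. Attention and normalization layers outside a block are not included.

### 4.1 Certified networks are nearly affine

A block's Jacobian contains terms $\operatorname{diag}(a)W_g$, where $a$ is controlled by the value matrix. The certificate pairs $\|a\|_\infty$ with the spectrum of $W_g$. The same constraints also let us pair $\|a\|_2$ with the rows of $W_g$, and this bounds the Frobenius norm.

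**Theorem 4.2 (Frobenius rigidity).** *For every certified network $(f,L)$ there is a fixed matrix $A$ such that*
$$
\|Df(x)-A\|_F\le\ell L\qquad\text{for all }x.
$$

**Corollary 4.3 (Loops and gates).** *Let $(f,L)$ be a certified network.*

(i) *If the input dimension is $d$, some affine map is within root-mean-square distance $\ell L/\sqrt{d-1}$ of $f$ on the unit sphere. In particular, this holds with $L=1$ for every Halpern iterate $u\mapsto z^K$ of an operator with certificate at most $1$.*

(ii) *If $\|f(t,x)-tx\|\le\varepsilon<\frac12$ on the unit ball of $\mathbb R\times\mathbb R^d$, then*
$$
L\ge\frac{(1-2\varepsilon)\sqrt{d-1}}{\sqrt2\,\ell}.
$$

The gate $(t,x)\mapsto tx$ is $1$-Lipschitz on that ball, and the zero map already has error $\frac12$. The order $\sqrt d$ is attained at width $2d$, with gate rows $\pm e_0$, matching value rows $\pm e_j$, and $W_o=[I,I]$. These weights have $s_or_gs_v=2$. Thus the one-sided certificate, which Pethick (2026, Remark B.6) lists as an alternative, avoids this particular loss.

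### 4.2 A factor of the dimension

Theorem 4.2 alone gives a lower bound of order $\sqrt d$ on the price. A second factor $\sqrt d$ comes from following paths through the network. A path through one block has fixed input and output directions for each hidden unit, which limits its correlation with the target. A path through two or more blocks has a Jacobian of bounded nuclear norm.

**Theorem 4.4 (Depth does not lower the price).** *For every harmonic quadratic map $Q$ and every certified network $(f,L)$ on $\mathbb R^d$,*
$$
\big|\mathbb E\langle f(x),Q(x)\rangle\big|\le\frac{(2+\ell)\,\|Q\|\,L}{d}.
$$
*In particular, if $\|Q_{\mathcal E}\|\le10$ and $f$ fits $Q_{\mathcal E}$, then $L\ge n/(62(d+2))$.*

Taking all $n=d(d-1)/2$ pairs gives $L=\Omega(d)$. Theorem 5.3 gives a single block with $L=O(d\|Q\|)$ for every $Q$. So the price remains $\Theta(d)$ when blocks in Definition 3.1 are replaced by certified networks.

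**Remark 4.5 (The loss belongs to the constraint set).** Fix radii $r\le s\le\sqrt m\,r$ and put $k=\lfloor s^2/r^2\rfloor$. Let $W_g=W_v$ have $k$ rows $re_1$ and all other rows zero. Give $W_o$ the $k$ corresponding columns $s_oe_1/\sqrt k$. These weights satisfy the joint constraint, and
$$
\operatorname{Lip}(\mathbb M)\ge\sup_{t>0}\frac{\|\mathbb M(te_1)+\mathbb M(-te_1)\|}{2t}=\frac{\varpi s_o\sqrt k\,r^2}{2}\ge\frac{\varpi s_ors}{2\sqrt2}.
$$
A better analysis of the same set can therefore improve (1) only by a constant.

> **Insight.** For the networks of Definition 4.1, no amount of looping improves the worst-case order of the certificate on quadratic maps. To improve it, the constraint has to change.

## 5 Choosing the weight constraint

We now consider a single block and let the constraint vary. Proofs for this section are in Appendix C.

### 5.1 A barrier for per-matrix constraints

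An optimizer that works one parameter group at a time keeps $W_o$ in a set that does not depend on $W_g$ and $W_v$. Since hidden units have no preferred order, it is natural for this set to be closed under column permutations. That property alone forces a loss.

**Theorem 5.1 (Barrier).** *Let $\mathbb M$ be a block on $\mathbb R^d$, and suppose that one of the following holds.*

(a) *Every block obtained by permuting the columns of $W_o$ is $L$-Lipschitz.*

(b) *Every block obtained by changing signs of columns of $W_o$ is $L$-Lipschitz.*

*Then every harmonic quadratic map $Q$ satisfies*
$$
\big|\mathbb E\langle\mathbb M(x),Q(x)\rangle\big|\le\frac{258\,\|Q\|\,L}{\sqrt d}.
$$
*If $\|Q_{\mathcal E}\|\le10$ and $\mathbb M$ fits $Q_{\mathcal E}$, then $L\ge n/(5160\,d^{3/2})$. Hence every valid certificate with either invariance has price $\Omega(\sqrt d)$.*

The theorem needs no convexity and no limit on computation, and $W_g$ and $W_v$ may be coupled arbitrarily. Case (b) also covers certificates that couple all three matrices through magnitudes, such as the path norm $\sum_i\|o_i\|\|g_i\|\|v_i\|$.

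### 5.2 A constraint that meets the barrier

Hölder's inequality can treat the gate and the value symmetrically, with an $\ell_4$ norm on each. The $2\to4$ operator norm is NP-hard to compute, so we use its degree-four relaxation (Barak et al., 2012):
$$
\nu(W):=\min\big\{\lambda\ge0:\ \lambda^4\|x\|^4-\|Wx\|_4^4\text{ is a sum of squares of quadratic forms}\big\}.
$$
Its fourth power is the value of a semidefinite program of size polynomial in $d$.

**Proposition 5.2 (Quartic certificate).** *The function $\nu$ is a norm, and*
$$
\|W\|_{2\to4}^2\le\nu(W)^2\le\|W\|_{2\to\infty}\|W\|_{\rm op}.
$$
*Every block satisfies $\operatorname{Lip}(\mathbb M)\le(1+\ell)\,\varpi\,s_o\,\nu(W_g)\,\nu(W_v)$.*

The convex set $\{\nu(W)^2\le B\}$ thus contains Sparrow's set for *every* split of the budget $B=rs$, with the same Lipschitz bound.

**Theorem 5.3 (Sharp exponents).** *The prices in Table 1 hold for all $d\ge2$, with absolute constants. More precisely:*

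(i) *Every quadratic map $Q$ agrees on the unit ball with a block of width at most $10d^2$ and $\varpi\le2$. For this block, $p(W)/\|Q\|$ is at most $15d^3$ (Frobenius), $15d^{3/2}$ (spectral), $5d$ (joint and one-sided) and $7\sqrt d$ (quartic). Another such block, of width $2\cdot4^d$, has entrywise $p(W)\le4d^2\|Q\|$.*

(ii) *There is an absolute constant $c>0$ such that the following holds with probability at least $1-2e^{-2d}-e^{-nd/4}$. We have $\|Q_{\mathcal E}\|\le10$, and every block that fits $Q_{\mathcal E}$ has $\varpi\,p(W)$ at least $c$ times the last column of Table 1.*

The first four rows of Table 1 are ordered as in the Gaussian teacher experiment of Pethick (2026, Section 7.1), although that experiment measures certified radii.

**Remark 5.4 (Dependence on the teacher's width).** The teacher $Q_{\mathcal E}$ is computed by a block of width $2n$, with rows $\pm e_j$ and $\pm e_k$ and columns $\xi_{jk}$. Suppose $n\ge d$ and each index lies in $O(n/d)$ pairs. Then the row norms are $1$, and with high probability all three spectral norms are $O(\sqrt{n/d})$ (Vershynin, 2018, Theorem 4.4.5). The joint and spectral entries in the last column of Table 1 are therefore attained. In terms of the expansion ratio $n/d$, these two certificates grow with exponents exactly $1$ and $3/2$, while the teacher's Lipschitz constant stays bounded.

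## 6 Perspective

For one block and quadratic targets, the room for improving the joint constraint by another symmetric per-matrix constraint is exactly of order $\sqrt d$. The worst case uses teachers of width about $d^2$, but the scalar gate shows a $\sqrt d$ loss for the joint certificate already at width $2d$.

Several questions remain open. The quartic constraint is tractable in theory, but we have no oracle for it that is as cheap as Sparrow's. Is there a cheap constraint with price $O(\sqrt d)$? Theorem 5.1 concerns one block. Can depth break this barrier under a constraint other than the joint one? Finally, does Theorem 4.4 survive attention or normalization layers between blocks?

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Preliminaries

We write $\|\cdot\|_*$ for the nuclear norm, so that $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op}$.

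### A.1 The sphere and the teachers

We use the moments $\mathbb E\,xx^\top=I/d$ and, for symmetric $B$ and $S$,
$$
\mathbb E\,(x^\top Bx)(x^\top Sx)=\frac{\operatorname{tr}B\operatorname{tr}S+2\langle B,S\rangle}{d(d+2)}. \tag{2}
$$
For a continuously differentiable map $F$, the Poincaré inequality on the sphere gives
$$
\mathbb E\|F-\mathbb EF\|^2\le\frac{\mathbb E\|DF\|_F^2}{d-1}. \tag{3}
$$
The components of a harmonic quadratic map are eigenfunctions of the spherical Laplacian with eigenvalue $-2d$. The tangential derivative of $f$ is $Df(x)(I-xx^\top)$, and $DQ(x)x=2Q(x)$. Green's formula therefore gives
$$
2d\,\mathbb E\langle f,Q\rangle=\mathbb E\langle Df,DQ\rangle-2\,\mathbb E\langle Df(x)x,Q(x)\rangle. \tag{4}
$$
Finally, by Cauchy–Schwarz,
$$
f\text{ fits }Q\quad\Longrightarrow\quad\mathbb E\langle f,Q\rangle\ge\tfrac12\mathbb E\|Q\|^2. \tag{5}
$$

*Proof of Lemma 3.2.* The matrices $S_y$ have zero diagonal. By (2), each monomial $x_jx_k$ with $j<k$ has mean square $1/(d(d+2))$ and is orthogonal to every other monomial of degree two. This gives the first two claims.

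For fixed unit vectors $x$ and $y$, the quantity $\langle y,Q_{\mathcal E}(x)\rangle$ is a Rademacher sum whose squared coefficients total at most $\frac1d\sum_{j<k}x_j^2x_k^2\le\frac1{2d}$. By Hoeffding's inequality, it exceeds $5/2$ in absolute value with probability at most $2e^{-25d/4}$.

Take a $\frac12$-net for $y$ of size at most $5^d$ and a $\frac14$-net for $x$ of size at most $9^d$. Passing to the nets loses at most a factor $2$ each (Vershynin, 2018, Sections 4.2 and 4.4). Hence $\|Q_{\mathcal E}\|\le10$, except with probability $2\cdot45^de^{-25d/4}\le2e^{-2d}$. ∎

### A.2 The Jacobian and the even part of a block

**Lemma A.1 (Jacobian).** *Every block is continuously differentiable, with*
$$
D\mathbb M(x)=J(x)\,(I-\theta\hat x\hat x^\top),\qquad J=W_o\operatorname{diag}(a)W_g+W_o\operatorname{diag}(b)W_v .
$$
*Here $\hat x$ is a unit vector, $\theta\in[0,1]$, and the continuous functions $a(x),b(x)$ satisfy*
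$$
\|a\|_q\le\ell\varpi\|W_v\|_{2\to q},\qquad\|b\|_q\le\varpi\|W_g\|_{2\to q}\qquad(2\le q\le\infty). \tag{6}
$$
*Consequently, $\|J\|_{\rm op}\le L(\mathbb M)$ and*
$$
\|J\|_F\le\varpi s_o(\ell r_gs_v+r_vs_g)\le\ell L(\mathbb M). \tag{7}
$$

*Proof.* For $x\neq0$, put $z=\mathbb N(x)$, $\hat x=x/\|x\|$ and $\gamma=\varphi(\|x\|)/\|x\|$. Concavity and nonnegativity give $0\le\varphi'(\|x\|)\le\gamma$. So $D\mathbb N(x)=\gamma(I-\theta\hat x\hat x^\top)$ for some $\theta\in[0,1]$, and this derivative extends continuously to $0$.

The chain rule gives the stated formula with
$$
a=\gamma\operatorname{SiLU}'(W_gz)\odot W_vz,\qquad b=\gamma\operatorname{SiLU}(W_gz),
$$
both of which vanish at $x=0$. Since $|\operatorname{SiLU}(t)|\le|t|$ and $\gamma\|z\|\le\varpi$, we obtain (6).

The case $q=\infty$ bounds $\|J\|_{\rm op}$. The case $q=2$ gives the first inequality in (7), because $\|\operatorname{diag}(a)W_g\|_F\le r_g\|a\|_2$ and likewise for $b$. The second inequality follows from $\ell\ge1$. ∎

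This also validates Table 1. The Frobenius, entrywise and spectral certificates dominate (1). The one-sided certificate follows from
$$
\|Jh\|\le s_o\big(\|a\|_2\|W_gh\|_\infty+\|b\|_\infty\|W_vh\|_2\big),
$$
and the quartic certificate is Proposition 5.2.

For a block on $\mathbb R^d$, define
$$
B_i:=\tfrac{\varphi(1)^2}{4}(g_iv_i^\top+v_ig_i^\top),\qquad
c_i:=\tfrac{\varphi(1)^2}{2}\|o_i\|\|g_i\|\|v_i\|,\qquad
P(x):=\sum_io_i\,x^\top B_ix .
$$
Note that $\varphi(1)^2\le\varpi$.

**Lemma A.2 (Even part).** *We have $\|P\|\le\operatorname{Lip}(\mathbb M)$, and if $\mathbb M$ fits a quadratic map then so does $P$. For harmonic $Q$, put $\Lambda:=\sum_i\langle B_i,S_{o_i}\rangle$. Then*
$$
\mathbb E\langle\mathbb M,Q\rangle=\frac{2\Lambda}{d(d+2)},\qquad|\Lambda|\le\|Q\|\sum_ic_i .
$$
*If $\mathbb M$ fits $Q=Q_{\mathcal E}$, then $\Lambda\ge n/4$.*

*Proof.* The identity
$$
\operatorname{SiLU}(\alpha)\,\beta+\operatorname{SiLU}(-\alpha)\,(-\beta)=\alpha\beta \tag{8}
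$$
shows that $P(x)=\frac12(\mathbb M(x)+\mathbb M(-x))$ on the unit sphere. As $\mathbb M(0)=0$, this gives $\|P\|\le\operatorname{Lip}(\mathbb M)$.

Taking the even part is an orthogonal projection in $L^2$ that fixes $Q$. It therefore preserves the correlation with $Q$ and does not increase the error. The formula for the correlation now follows from (2), and the bound on $\Lambda$ from $\|o_i\|\|B_i\|_*\le c_i$. The last claim follows from (5) and Lemma 3.2. ∎

## B Proofs for certified networks

### B.1 Paths

**Lemma B.1 (Path expansion).** *For a certified network $(f,L)$, we can write $Df(x)=\sum_\pi\lambda_\pi J_\pi(x)$ as a finite sum, with constants $\lambda_\pi>0$ that add up to $L$. Each path $J_\pi$ has the form*
$$
A_0\,\frac{D\mathbb M_1(\chi_1(x))}{L(\mathbb M_1)}\,A_1\cdots\frac{D\mathbb M_k(\chi_k(x))}{L(\mathbb M_k)}\,A_k,\qquad k\ge0,
$$
*where the $A_j$ are fixed matrices of spectral norm at most $1$ and the $\chi_j$ are continuous.*

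*Proof.* We use induction on Definition 4.1. An affine map or a block gives one path, or none if its certificate is zero. A sum takes the union of the two families of paths. For a composition, the chain rule multiplies the paths in pairs, and their weights add up to $L_1L_2$. ∎

By Lemma A.1, each block factor in a path has spectral norm at most $1$ and Frobenius norm at most $\ell$.

*Proof of Theorem 4.2.* Let $A$ be the weighted sum of the paths with $k=0$. Every other path has Frobenius norm at most $\ell$, and the weights total at most $L$. ∎

*Proof of Corollary 4.3.* For (i), apply (3) to $f(x)-Ax$.

For (ii), define
$$
F(y):=f\Big(\tfrac{(1,y)}{\sqrt2}\Big)-f\Big(\tfrac{(-1,y)}{\sqrt2}\Big).
$$
On the unit sphere, $\|F(y)-y\|\le2\varepsilon$. Hence $\mathbb E\langle F-\mathbb EF,y\rangle\ge1-2\varepsilon$, and so $\mathbb E\|F-\mathbb EF\|^2\ge(1-2\varepsilon)^2$. The matrix $A$ cancels in $DF$, which gives $\|DF\|_F\le\sqrt2\,\ell L$. Now apply (3). ∎

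### B.2 Correlation with a quadratic map

*Proof of Theorem 4.4.* We claim that every path satisfies
$$
|\mathbb E\langle J_\pi(x),DQ(x)\rangle|\le2(1+\ell)\|Q\|. \tag{9}
$$
On the sphere, $\|DQ(x)\|_{\rm op}\le2\|Q\|$.

*No block.* The path is constant and $\mathbb E\,DQ(x)=0$, so the expectation vanishes.

*Two or more blocks.* The path is a product of two matrices of Frobenius norm at most $\ell$. Its nuclear norm is therefore at most $\ell^2\le1+\ell$, which gives (9).

*One block.* By Lemma A.1, $D\mathbb M$ differs from $J$ by a matrix of rank at most one and norm at most $L(\mathbb M)$. After division by $L(\mathbb M)$, this difference contributes at most $2\|Q\|$.

It remains to bound the two terms of $A_0JA_1$. Put $\bar o_i=A_0o_i$ and $\bar g_i=A_1^\top g_i$, which are fixed vectors in $\mathbb R^d$. Then
$$
\langle A_0W_o\operatorname{diag}(a)W_gA_1,\,DQ(x)\rangle=2\sum_ia_i\,x^\top S_{\bar o_i}\bar g_i .
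$$
Each $a_i$ may depend on $x$ in a complicated way, but Cauchy–Schwarz and $\mathbb E\,xx^\top=I/d$ give
$$
\big|\mathbb E\,a_i\,x^\top S_{\bar o_i}\bar g_i\big|\le(\mathbb Ea_i^2)^{1/2}\,\frac{\|Q\|\,\|\bar o_i\|\,r_g}{\sqrt d}.
$$
The matrix $A_0W_o$ has $d$ rows, so $\sum_i\|\bar o_i\|^2\le d\,s_o^2$. By (6), $\sum_i\mathbb Ea_i^2\le(\ell\varpi s_v)^2$. Summing over $i$ with Cauchy–Schwarz, this term contributes at most $2\|Q\|\,\varpi s_o\,\ell r_gs_v$.

In the same way, the term containing $b$ contributes at most $2\|Q\|\,\varpi s_or_vs_g$. By (7), the two total at most $2\ell\|Q\|L(\mathbb M)$. Dividing by $L(\mathbb M)$ and adding the rank-one contribution proves (9).

Sum (9) over the paths and insert the result in (4). Since $\|Df\|_{\rm op}\le L$,
$$
2d\,|\mathbb E\langle f,Q\rangle|\le2(1+\ell)\|Q\|L+2\|Q\|L .
$$
This is the first claim. If $f$ fits $Q_{\mathcal E}$ and $\|Q_{\mathcal E}\|\le10$, then (5) gives $n/(2d(d+2))\le31L/d$, which is the second. ∎

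## C Proofs for the weight constraints

### C.1 The barrier

Bars denote averages over the $m$ hidden units in this subsection.

**Lemma C.1 (Rearrangement).** *Let $\alpha,\beta\in\mathbb R^m$ satisfy $|\sum_i\alpha_{\pi(i)}\beta_i|\le L$ for every permutation $\pi$. Then*
$$
m|\bar\alpha\bar\beta|\le L,\qquad\sum_i|\alpha_i-\bar\alpha|\,|\beta_i-\bar\beta|\le16L .
$$

*Proof.* Averaging over $\pi$ gives the first bound.

Let $\alpha^\downarrow$ and $\beta^\downarrow$ be the decreasing rearrangements. For $j\le\lceil m/2\rceil$, put $\Delta_j=\alpha^\downarrow_j-\alpha^\downarrow_{m+1-j}$, and define $\Delta_j'$ likewise for $\beta$. Then
$$
\sum_j\Delta_j\Delta_j'=\sum_{i=1}^m\alpha_i^\downarrow\beta_i^\downarrow-\sum_{i=1}^m\alpha^\downarrow_{m+1-i}\beta_i^\downarrow\le2L .
$$
Set $u_i=|\alpha_i-\alpha^\downarrow_{\lceil m/2\rceil}|$ and $w_i=|\beta_i-\beta^\downarrow_{\lceil m/2\rceil}|$. At most $2j-2$ of the $u_i$ exceed $\Delta_j$, and at most $2j-2$ of the $w_i$ exceed $\Delta_j'$. The rearrangement inequality therefore gives, for every $\pi$,
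$$
\sum_iu_{\pi(i)}w_i\le2\sum_j\Delta_j\Delta_j'\le4L .
$$
Averaging over $\pi$ also gives $m\bar u\bar w\le4L$. Since $|\alpha_i-\bar\alpha|\le u_i+\bar u$ and $|\beta_i-\bar\beta|\le w_i+\bar w$, the sum in the lemma is at most $\sum_iu_iw_i+3m\bar u\bar w\le16L$. ∎

**Lemma C.2 (Averaging).** *Let $x,y$ be independent and uniform on the unit sphere. For every vector $o$ and symmetric matrix $B$,*
$$
\mathbb E\,|\langle o,y\rangle|\,|x^\top Bx|\ge\frac{\|o\|\,\|B\|_F}{2d^{3/2}}.
$$

*Proof.* Let $\zeta,\zeta'$ be independent standard Gaussian vectors. Polar decomposition gives
$$
\mathbb E|\langle o,y\rangle|=\frac{\sqrt{2/\pi}\,\|o\|}{\mathbb E\|\zeta\|}\ge\sqrt{\frac{2}{\pi d}}\,\|o\|,
\qquad\mathbb E|x^\top Bx|=\frac{\mathbb E|\zeta^\top B\zeta|}{d}.
$$
The vectors $(\zeta\pm\zeta')/\sqrt2$ are again independent and standard. Hence
$$
\mathbb E|\zeta^\top B\zeta|\ge\tfrac12\mathbb E|\zeta^\top B\zeta-\zeta'^\top B\zeta'|
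=\mathbb E|\zeta^\top B\zeta'|=\sqrt{\tfrac2\pi}\,\mathbb E\|B\zeta\|\ge\tfrac2\pi\|B\|_F .
$$
The last step is Jensen's inequality, applied to the vector of absolute values of the coordinates of $B\zeta$. Finally, $(2/\pi)^{3/2}>\frac12$. ∎

*Proof of Theorem 5.1.* By Lemma A.2, both numerical claims follow from
$$
|\Lambda|\le129\,d^{3/2}\|Q\|L. \tag{10}
$$
For unit vectors $x$ and $y$, put $\alpha_i=\langle o_i,y\rangle$ and $\beta_i=x^\top B_ix$.

*Case (b).* Lemma A.2, applied to every choice of signs, gives $\sum_i|\alpha_i\beta_i|\le L$. By Lemma C.2, $\sum_i\|o_i\|\|B_i\|_F\le2d^{3/2}L$. Each $B_i$ has rank at most two, so $|\Lambda|\le2\sqrt2\,d^{3/2}\|Q\|L$.

*Case (a).* Lemma A.2, applied to every permutation, gives the hypothesis of Lemma C.1. We maximize its first conclusion over $x,y$, and average its second conclusion using Lemma C.2. This yields
$$
\|\bar o\|\,\Big\|\sum_iB_i\Big\|_{\rm op}\le L,\qquad
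\sum_i\|o_i-\bar o\|\,\|B_i-\bar B\|_F\le32\,d^{3/2}L .
$$
The matrix $\bar B$ may have large rank, so we replace it by a matrix $B_j$ closest to it in Frobenius norm. Then $B_i-B_j$ has rank at most four, and
$$
\|B_i-B_j\|_*\le2\|B_i-B_j\|_F\le4\|B_i-\bar B\|_F .
$$
Since $\sum_i(o_i-\bar o)=0$,
$$
\Lambda=\Big\langle\sum_iB_i,\,S_{\bar o}\Big\rangle+\sum_i\langle B_i-B_j,\,S_{o_i-\bar o}\rangle .
$$
The first term is at most $d\|Q\|L$ in absolute value, and the second at most $128\,d^{3/2}\|Q\|L$. This proves (10).

The claim about the price follows from Lemma 3.2 with $n=d(d-1)/2$. ∎

### C.2 The quartic certificate

*Proof of Proposition 5.2.* Let $w_i$ be the rows of $W$, let $r$ be their largest norm, and let $s=\|W\|_{\rm op}$. Then
$$
r^2s^2\|x\|^4-\|Wx\|_4^4=r^2\|x\|^2\big(s^2\|x\|^2-\|Wx\|^2\big)+\sum_i\langle w_i,x\rangle^2\big(r^2\|x\|^2-\langle w_i,x\rangle^2\big).
$$
Each term is a product of two positive semidefinite quadratic forms, and hence a sum of squares. So $\nu(W)^2\le rs$. The minimum defining $\nu$ is attained because the cone of sums of squares is closed. Sums of squares are nonnegative, so $\|W\|_{2\to4}\le\nu(W)$.

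For $\theta\in[0,1]$, the binary form $\theta\alpha^4+(1-\theta)\beta^4-(\theta\alpha+(1-\theta)\beta)^4$ is nonnegative, and therefore a sum of squares. Applying this row by row shows that $\{\nu\le1\}$ is convex. As $\nu$ is absolutely homogeneous and positive away from zero, it is a norm.

Finally, Hölder's inequality and (6) with $q=4$ give
$$
\|Jh\|\le s_o\big(\|a\|_4\|W_gh\|_4+\|b\|_4\|W_vh\|_4\big)\le(1+\ell)\,\varpi\,s_o\,\nu(W_g)\,\nu(W_v)\,\|h\|. \qquad∎
$$

### C.3 Representing every quadratic map

*Proof of Theorem 5.3(i).* Take $\varphi(t)=t$ for $t\le1$ and $\varphi(t)=1+\tanh(t-1)$ for $t>1$. Then $\mathbb N$ is the identity on the unit ball and $\varpi\le2$.

By (8), the map $z\mapsto O(Uz\odot Vz)$ is computed exactly by the weights
$$
W_o=[O,\ O],\qquad W_g=\begin{bmatrix}U\\-U\end{bmatrix},\qquad W_v=\begin{bmatrix}V\\-V\end{bmatrix}.
$$
So it suffices to write $Q$ in this form. The resulting block is $Q\circ\mathbb N$, which is $4\|Q\|$-Lipschitz.

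There is a list $w_1,\dots,w_N\in\{\pm1\}^d$, with $d^2\le N\le4d^2$, such that the coordinates of a uniformly chosen member are four-wise independent uniform signs. This is the BCH construction of Alon et al. (1986) over the field of size $2^j$, where $d<2^j\le2d$ and $N=4^j$.

Write $Q(x)=Q_0(x)+\sum_jQ(e_j)x_j^2$, where $Q_0$ contains the mixed monomials. Four-wise independence gives
$$
Q(x)=\sum_{i=1}^N\frac{Q_0(w_i)}{2N}\langle w_i,x\rangle^2+\sum_{j=1}^d\frac{Q(e_j)}{d}\langle\sqrt d\,e_j,x\rangle^2 .
$$
Let $U=V$ have the rows $w_i$ and $\sqrt d\,e_j$, and let $O$ have the displayed coefficients as columns. For a unit vector $y$, four-wise independence again gives
$$
\|O^\top y\|^2=\frac1{2N}\sum_{j\ne k}(S_y)_{jk}^2+\frac1{d^2}\sum_j(S_y)_{jj}^2\le\frac{\|S_y\|_F^2}{d^2}\le\frac{\|Q\|^2}{d}.
$$
Every row of $U$ has norm $\sqrt d$, and $U^\top U=(N+d)I\preceq5d^2I$. Moreover,
$$
3N\|x\|^4-\|Ux\|_4^4=(2N-d^2)\sum_jx_j^4
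$$
is a sum of squares, so $\nu(U)^4\le12d^2$.

The block therefore has width at most $10d^2$, and
$$
s_o\le\sqrt{2/d}\,\|Q\|,\qquad r_g=r_v=\sqrt d,\qquad s_g=s_v\le\sqrt{10}\,d,\qquad\nu(W_g)^2=\nu(W_v)^2\le\sqrt{24}\,d .
$$
Multiplying gives the spectral, joint, one-sided and quartic bounds. The Frobenius bound follows since each of the three matrices has rank at most $d$.

For the entrywise bound, let $\epsilon,\delta\in\{\pm1\}^d$ be independent and uniform. Khintchine's inequality states that $\mathbb E|\langle\epsilon,u\rangle|\ge\|u\|/\sqrt2$ (Szarek, 1976). Using it twice, with Jensen's inequality in between, gives $\mathbb E|\epsilon^\top B\delta|\ge\|B\|_F/2$ for every matrix $B$.

The functional $\epsilon^\top B\delta\mapsto\langle S_{e_j},B\rangle$ thus has norm at most $2\|S_{e_j}\|_F\le2\sqrt d\,\|Q\|$ on a subspace of $L^1$. By Hahn–Banach, $S_{e_j}=\mathbb E[\psi_j(\epsilon,\delta)\,\epsilon\delta^\top]$ for a function with $|\psi_j|\le2\sqrt d\,\|Q\|$. Hence
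$$
Q(x)=4^{-d}\sum_{\epsilon,\delta}\psi(\epsilon,\delta)\,\langle\epsilon,x\rangle\langle\delta,x\rangle .
$$
The resulting block has $m=2\cdot4^d$, $\|W_g\|_{\max}=\|W_v\|_{\max}=1$ and $\|W_o\|_{\max}\le2\sqrt d\,4^{-d}\|Q\|$. So $p(W)\le4d^2\|Q\|$. ∎

### C.4 The remaining lower bounds

The spectral certificate favors a few large hidden units. The next lemma shows that such units carry too little information to fit a random teacher.

**Lemma C.3 (Many units are needed).** *With probability at least $1-e^{-nd/4}$, every block that fits $Q_{\mathcal E}$ satisfies $\sum_ic_i^{2/3}>n/800$.*

*Proof.* For a tensor $T\in(\mathbb R^d)^{\otimes3}$, define $\widehat T\in(\mathbb R^d)^{\mathcal E}$ by $\widehat T_{jk}=T_{\cdot jk}+T_{\cdot kj}$. Then $\|\widehat T\|\le\sqrt2\,\|T\|_F$.

Given a block, take $T=\frac{\varphi(1)^2}{2}\sum_io_i\otimes g_i\otimes v_i$, so that $\widehat T_{jk}$ is the coefficient of $x_jx_k$ in $P$. If the block fits $Q_{\mathcal E}$, then Lemma A.2 and orthogonality of the monomials give
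$$
\|\widehat T-\xi\|\le\tfrac12\sqrt n,\qquad\text{where }\|\xi\|=\sqrt n. \tag{11}
$$
Suppose that $\sigma:=\sum_ic_i^{2/3}\le n/800$. We show that $T$ is close to a member of a small set that does not depend on $\xi$.

*Rounding.* We treat the nonzero terms of $T$ independently.

- If $c_i>1$, put $k_i=\lceil c_i^{2/3}\rceil$. Write the term as $k_i^{3/2}\,u_1\otimes u_2\otimes u_3$ with $\|u_j\|\le1$, and keep it.
- If $c_i\le1$, put $k_i=1$ and write the term as $c_i\,u_1\otimes u_2\otimes u_3$ with unit vectors. Keep $u_1\otimes u_2\otimes u_3$ with probability $c_i$, and otherwise discard it.

In each kept term, round every coordinate of $u_1,u_2,u_3$ independently and without bias to a neighboring multiple of $1/(k_i\sqrt d)$. Each rounded vector has total variance at most $1/(4k_i^2)$. The resulting tensor $\widetilde T$ has mean $T$.

A term of the first kind has variance at most
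$$
k_i^3\Big[\big(1+\tfrac1{4k_i^2}\big)^3-1\Big]\le k_i\le2c_i^{2/3}.
$$
A term of the second kind has second moment at most $c_i(5/4)^3\le2c_i^{2/3}$. The expected sum of the $k_i$ over kept terms is also at most $2\sigma$. Some outcome therefore satisfies
$$
\|\widetilde T-T\|_F^2+\sum_{i\text{ kept}}k_i\le4\sigma\le\frac n{200}. \tag{12}
$$

*Counting.* Put $K=\lfloor n/200\rfloor$. There are $2^K$ ordered lists of positive integers with sum at most $K$, including the empty list. After multiplication by $k\sqrt d$, a rounded vector with parameter $k$ is an integer vector of $\ell_1$ norm at most $2kd$. There are at most $2^d\binom{2kd+d}{d}\le2^{4kd}$ such vectors. So $\widetilde T$ lies in a fixed set of size at most
$$
2^K\cdot2^{12Kd}\le2^{13Kd}\le e^{0.05nd}.
$$

*Union bound.* By (11) and (12), $\xi$ is within distance $\frac12\sqrt n+\frac1{10}\sqrt n=0.6\sqrt n$ of one of at most $e^{0.05nd}$ fixed points. For a fixed point $w$, this forces $w\ne0$ and $\langle\xi,w/\|w\|\rangle\ge0.8\sqrt n$. By Hoeffding's inequality, that event has probability at most $e^{-0.32nd}$. The total probability is at most $e^{-0.27nd}\le e^{-nd/4}$. ∎

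*Proof of Theorem 5.3(ii).* Assume the events of Lemmas 3.2 and C.3, and let the block fit $Q_{\mathcal E}$.

*Frobenius and spectral.* Hölder's inequality gives
$$
\frac n{800}<\sum_ic_i^{2/3}\le\Big(\frac\varpi2\,\|W_o\|_F\|W_g\|_F\|W_v\|_F\Big)^{2/3}\le d\,\Big(\frac\varpi2\,s_os_gs_v\Big)^{2/3},
$$
which proves both bounds.

*Entrywise and one-sided.* Lemma A.2 gives $\sum_ic_i\ge n/40$, so
$$
\varpi\sum_i\|o_i\|\|g_i\|\|v_i\|\ge\frac n{20}.
$$
The sum on the left is at most the entrywise $p(W)$. It is also at most $r_g\|W_o\|_F\|W_v\|_F\le d\,s_or_gs_v$.

*Joint and quartic.* The joint bound is Theorem 4.4. The quartic bound is Theorem 5.1, because the quartic certificate is invariant under permuting the columns of $W_o$.

Finally, take $n=d(d-1)/2\ge d^2/4$. The probability $1-2e^{-2d}-e^{-nd/4}$ is positive for every $d\ge2$, so a teacher satisfying all six bounds exists. Together with part (i), this gives the prices in Table 1. ∎
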